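\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\title{Distributed Computing via Punctured Binary Matrices: Removing the Factor Two without Splitting Intermediate Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study MapReduce schemes on $K$ servers described by a binary computing matrix with $N$ subfiles, computation load $r$, and a non-overlapping cover by identity submatrices of size $g$. Agrawal and Krishnan showed that such a matrix gives communication load $\frac2g(1-\frac rK)$ without splitting the intermediate values. The known schemes with load $\frac1{g-1}(1-\frac rK)$ split every value into $g-1$ chunks. We show that deleting suitable columns of the matrix lowers the constant $2$ for every $g\ge3$ and makes it tend to $1$ as $g$ grows. The load becomes at most $\frac{1}{g-\ln g-1}(1-\frac rK)$, with no splitting, the same $K$ and $r$, and fewer subfiles. The term $\ln g$ is asymptotically exact in the worst case, among schemes with one function per server which use at most $N$ columns of the given matrix and decode each value from a single packet of the same length. We also show that $O(N\log g)$ subfiles reduce this term to a constant, and we extend the scheme to full stragglers.
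\end{abstract}

\section{Introduction}

In MapReduce \cite{DG}, a file is divided into subfiles, which the servers \textit{map} to intermediate values (IVAs). The IVAs are then \textit{shuffled} among the servers and \textit{reduced} to the outputs. If each subfile is mapped at $r$ of the $K$ servers, uncoded shuffling has communication load $1-\frac rK$. It was shown in \cite{LMYA} that coding divides this load by $r$, and that this is optimal. That scheme needs $\binom Kr$ subfiles, and it splits the IVAs further into chunks.

Schemes with fewer subfiles can be described by placement delivery arrays \cite{PDA}, or equivalently by binary matrices whose ones are partitioned into identity submatrices. Suppose there are $N$ subfiles and these submatrices have size $g$. Two general shuffling schemes are known. The first divides the uncoded load by $g-1$, but splits each IVA into $g-1$ chunks \cite{YYW} (see \cite{CK} for the device-to-device version). Copies of the subfiles can replace the chunks, at the price of $(g-1)N$ subfiles. The second is the main theorem of Agrawal and Krishnan \cite[Theorem 1]{AK}, which also appears in \cite{ASKVK}. It uses $N$ subfiles and whole IVAs, and so avoids the indexing and coordination that chunks require. However, it divides the load only by $g/2$. The same factor two appears in embedded index coding \cite{PW}.

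Better tradeoffs are known for particular placements \cite{DPDA,WCJ,KR}. Closest to this work is the packet type framework of Zhang, Caire and Ji \cite{ZJ,ZCJ}. It starts from the placement indexed by all $r$-subsets of the servers, omits some subfiles, gives the others unequal multiplicities, and selects the transmitters accordingly. We use the same operations, but on an arbitrary matrix. We choose them by the standard random argument for hitting sets of uniform hypergraphs \cite{Alon}. To our knowledge, no improvement of the factor two that holds for all matrices was known without splitting or additional subfiles.

Our results are organized as follows. Section \ref{sec:model} fixes the model. In Section \ref{sec:puncture} we improve the theorem of \cite{AK} under its own hypotheses, for every $g\geq3$ (Theorem \ref{thm:main}). The uncoded load is divided by more than $g/2$, and by at least $g-\ln g-1$, using at most $N$ subfiles. The guarantee remains slightly below the value $g-1$ obtained with chunks. We come within any $\delta\in(0,1)$ of that value using $O(\delta^{-2}N\log g)$ subfiles in place of $(g-1)N$ (Theorem \ref{thm:lambda}). In Section \ref{sec:converse} we prove a converse for one function per server, when each IVA is decoded from a single packet of the same length (Theorem \ref{thm:converse}). There are matrices for which no choice of at most $N$ columns gives more than $g-(1-o(1))\ln g$, even if the shuffle is nonlinear and ignores the given cover. Section \ref{sec:stragglers} treats stragglers.

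\textit{Notations and Terminologies:} We write $[n]=\{1,\dots,n\}$, and $\oplus$ for bitwise XOR. The restriction of a vector $x$ to a set $A$ of coordinates is $x|_A$. Distances between binary vectors are Hamming distances.

\section{System Model}
\label{sec:model}

We use the model of \cite{LMYA,AK}. There are $K$ servers and $Q$ output functions, where $K$ divides $Q$. The file is divided into $N$ subfiles. The number $N$ is chosen by the designer and is called the \textit{file complexity}. For each function $q$ and subfile $f$ there is an IVA $v_{q,f}\in\{0,1\}^T$, and a scheme must work for all values of the IVAs.

In the map phase, every subfile $f$ is assigned to $r<K$ servers, each of which computes $v_{q,f}$ for all $q$. The number $r$ is the \textit{computation load}. In the shuffle phase, each server broadcasts functions of the IVAs it has computed. In the reduce phase, each server evaluates its own $Q/K$ functions, and it needs all their IVAs to do so. The \textit{communication load} and the \textit{gain} are
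\[
L=\frac{\text{number of bits broadcast}}{QNT},\qquad G=\frac{1-r/K}{L}.
\]

\begin{definition}[Unsplit Scheme]
A scheme is \textit{unsplit} if its broadcasts are packets of $T$ bits, and every missing IVA is decoded from one prescribed packet together with the IVAs mapped by the receiver.
\end{definition}

The scheme of \cite{AK} is unsplit. In that scheme and in ours, each packet is an XOR of whole IVAs. A scheme for $Q=K$ can be repeated $Q/K$ times with the same load. We therefore take $Q=K$ until Section \ref{sec:stragglers}, and let server $k$ reduce function $k$. An unsplit scheme with $N'$ subfiles and $P$ packets then has
\begin{equation}
\label{eq:gain}
G=\frac{N'(K-r)}{P}.
\end{equation}

\section{Punctured Binary Matrices and Distributed Computing}
\label{sec:puncture}

\begin{definition}[Computing Matrix and Cover \cite{AK}]
A $(K,N,r)$-\textit{computing matrix} is a binary $K\times N$ matrix $C$ with $r$ zeros in each column. Server $k$ maps subfile $f$ exactly when $C(k,f)=0$. An \textit{identity submatrix} is a square submatrix which is a permutation matrix. A \textit{non-overlapping identity submatrix cover} is a collection of identity submatrices which contains each one of $C$ exactly once. If all of them have size $g$, we call it a $g$-\textit{cover}.
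\end{definition}

A one at $(k,f)$ represents the missing IVA $v_{k,f}$. We call the submatrices in a cover its \textit{members}, and identify each with its set of ones. If a $g$-cover has $S$ members, then
\begin{equation}
\label{eq:count}
Sg=N(K-r).
\end{equation}

Deleting or repeating columns of $C$ leaves $K$ and $r$ unchanged. No data is dropped by a deletion, since the same file is simply divided into fewer subfiles. The next lemma describes the transmissions for one member after such a change.

\begin{lemma}
\label{lem:round}
Let an identity submatrix have its ones at $(k_i,f_i)$, $i\in[l]$, and let $1\le\lambda\le l-1$. Suppose column $f_i$ is used $\nu_i\in\{\lambda-1,\lambda\}$ times. Then all the corresponding missing IVAs can be delivered by $\lambda+1$ XOR packets. If $\nu_i=\lambda-1$ for at least $\lambda$ indices $i$, then $\lambda$ packets suffice.
\end{lemma}
\begin{IEEEproof}
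In the first case let $J\subseteq[l]$ be any set of size $\lambda+1$. In the second, let $J$ consist of $\lambda$ indices with $\nu_i=\lambda-1$. In both cases $|J\setminus\{i\}|\ge\nu_i$ for all $i$. Assign the $\nu_i$ IVAs needed by $k_i$ to distinct indices in $J\setminus\{i\}$. For $j\in J$, server $k_j$ sends the XOR of the IVAs assigned to $j$. An IVA needed by $k_i$ is known to every $k_j$ with $j\ne i$. Hence each sender can form its packet, and each receiver can cancel all terms but its own.
\end{IEEEproof}

For $\lambda=1$, the first case is the round of two transmissions in \cite{AK}. The second case says that one transmission is enough once a single column of the member has been deleted.

\subsection{A shuffling scheme with lower load and fewer subfiles}

\begin{theorem}
\label{thm:main}
Let $C$ be a $(K,N,r)$-computing matrix with a $g$-cover, where $g\ge3$. Then each of the following is achieved by an unsplit XOR scheme with $K$ servers and computation load $r$, whose computing matrix is a set of columns of $C$.
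\begin{enumerate}
\item[(a)] File complexity $N-\lfloor N\ln g/g\rfloor$ and load
\[
L\le\frac{1}{g-\ln g-1}\Big(1-\frac rK\Big).
\]
\item[(b)] File complexity at most $N$ and load $L\le\frac{\alpha_g}{g}\big(1-\frac rK\big)$, where
\[
\alpha_g=\min_{0<p\le1}\frac{1+p^g-(1-p)^g}{p}<2 .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Put $d=\lfloor N\ln g/g\rfloor$, $u=g/N$ and $y=\ln g-du$. As $N\ge g\ge3$, we have $d\ge1$ and $0\le y<u\le1$. Delete a uniformly random set of $d$ columns. A given member loses no column with probability $\xi=\binom{N-g}{d}/\binom Nd\le(1-u)^d$. Using $1-u\le e^{-u-u^2/2}$ and $du^2\ge y^2$, we get
\[
g\xi\le e^{y-du^2/2}\le e^{y-y^2/2}\le1+y .
\]
By Lemma \ref{lem:round} with $\lambda=1$, the expected number of packets is at most $S(1+\xi)$. Fix a deleted set which needs no more than this. By \eqref{eq:gain} and \eqref{eq:count},
\[
G\ge\frac{g-du}{1+\xi}\ge g-du-g\xi\ge g-\ln g-1 .
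\]

(b) Keep each column independently with the minimizing probability $p$. A member needs two packets if it keeps all its columns, none if it keeps no column, and one otherwise. Thus $\mathbb E P=S(1+p^g-(1-p)^g)$ and $\mathbb EN'=pN$. Some outcome satisfies
\begin{equation}
\label{eq:avg}
N'>0\quad\text{and}\quad P/N'\le \mathbb EP/\mathbb EN',
\end{equation}
since otherwise $P-N'\,\mathbb EP/\mathbb EN'$ would have positive mean. This outcome has gain at least $g/\alpha_g$. Finally, $(3/4)^g<1/2$ for $g\ge3$, so the choice $p=3/4$ shows that $\alpha_g<2$.
\end{IEEEproof}

\begin{example}
Index the rows and columns by $\mathbb Z_7$, and let column $f$ have ones in rows $f,f+1,f+3$. This is the incidence matrix of the Fano plane, with $r=4$. The members $\{(x+1,x),(x+2,x-1),(x-3,x-3)\}$, $x\in\mathbb Z_7$, form a $3$-cover. The scheme of \cite{AK} has $7$ subfiles and load $2/7$. Now delete columns $0$ and $1$. Each of the members $x=0,\dots,4$ loses a column and needs one packet. For instance, for $x=0$, server $1$ sends $v_{2,6}\oplus v_{4,4}$. The other two members need two packets each. We obtain $5$ subfiles and load $9/35$.
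\end{example}

Table \ref{tab:compare} compares the constants. The assumption $g\ge3$ is needed. Indeed, the complement of the identity matrix has $r=1$ and a $2$-cover, and the load $1-\frac1K$ is then optimal \cite{LMYA}.

\begin{table}[ht]
\centering
\caption{Achievable load divided by $\frac1g(1-\frac rK)$, rounded up}
\label{tab:compare}
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
Scheme & Chunks per IVA & $g=3$ & $4$ & $5$ & $10$ & $20$ & $100$\\ \hline
\cite{AK} & $1$ & $2$ & $2$ & $2$ & $2$ & $2$ & $2$\\ \hline
Theorem \ref{thm:main}(b) & $1$ & $1.875$ & $1.75$ & $1.649$ & $1.385$ & $1.220$ & $1.058$\\ \hline
\cite{YYW} & $g-1$ & $1.5$ & $1.334$ & $1.25$ & $1.112$ & $1.053$ & $1.011$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
In part (a), the conditional probability that a member loses no column, given some of the deletions, is zero or a ratio of binomial coefficients. The method of conditional expectations therefore finds the deleted set in deterministic polynomial time. Also, the fraction of the file stored by any one server grows by a factor of at most $N/(N-d)\le g/(g-\ln g)$.
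\end{remark}

\subsection{Trading file complexity for gain}

For $t\ge0$, let $\tau(t)=t+\sqrt{2t\ln g}+2\ln g$. Expanding the square shows that $(\tau(t)-t)^2\ge2\tau(t)\ln g$. By the Chernoff bound, a binomial variable $X$ with mean $\tau(t)$ satisfies
\begin{equation}
\label{eq:chernoff}
\Pr(X\le t)\le e^{-(\tau(t)-t)^2/(2\tau(t))}\le1/g .
\end{equation}

\begin{theorem}
\label{thm:lambda}
Let $C$ be a $(K,N,r)$-computing matrix with a $g$-cover, and let $2\le\lambda\le g-1$ be an integer. There is an unsplit XOR scheme with $K$ servers, computation load $r$, file complexity at most $\lambda N$, and gain
\[
G\ge g-1-\sqrt{\frac{2\ln g}{\lambda}}-\frac{2\ln g+1}{\lambda}.
\]
\end{theorem}
\begin{IEEEproof}
Let $\tau=\tau(\lambda)$, so that the claimed bound is $g-(\tau+1)/\lambda$. If $\tau\ge g$, use every column $\lambda$ times. Lemma \ref{lem:round} gives gain $g\lambda/(\lambda+1)\ge g-\tau/\lambda$.

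Otherwise, independently for each column, use it $\lambda-1$ times with probability $\tau/g$, and $\lambda$ times with the remaining probability. Then $\mathbb EN'=N(\lambda-\tau/g)$. By Lemma \ref{lem:round} and \eqref{eq:chernoff}, $\mathbb EP\le S(\lambda+1/g)$. An outcome satisfying \eqref{eq:avg} has
$G\ge\frac{\lambda g-\tau}{\lambda+1/g}\ge g-\frac{\tau+1}{\lambda}$.
\end{IEEEproof}

Using every column $g-1$ times gives gain $g-1$, by Lemma \ref{lem:round}. Together with Theorem \ref{thm:lambda}, this shows that $O(\delta^{-2}N\log g)$ subfiles always suffice for gain $g-1-\delta$, where $0<\delta<1$.

\section{A Matching Converse for Column Selection}
\label{sec:converse}

One might hope to avoid the loss of $\ln g$ by choosing the columns more carefully, or by coding across different members. We now show that this is impossible in general.

\begin{theorem}
\label{thm:converse}
For every $0<\varepsilon<1/10$ and all sufficiently large $g$, there is a $(K,N,r)$-computing matrix $C$ with a $g$-cover, with $K$ and $N$ at most $g^{O_\varepsilon(1)}$, such that the following hold for $Q=K$.
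\begin{enumerate}
\item[(a)] Every unsplit scheme whose computing matrix consists of at most $N$ columns of $C$, with repetitions allowed, has gain at most $g-(1-3\varepsilon)\ln g$.
\item[(b)] Every unsplit scheme whose computing matrix is $C$ itself has gain at most $g-g^{1/2-\varepsilon}$.
\end{enumerate}
\end{theorem}

Part (a) shows that Theorem \ref{thm:main}(a) has the correct second-order term for this class of schemes. Part (b) shows that its gain cannot be reached in general if the matrix is left unchanged. The theorem makes no claim about placements unrelated to $C$, or about joint decoding of several packets.

We call the set of ones of any identity submatrix a \textit{clique}, whether or not it is a member of the cover.

\begin{lemma}
\label{lem:packet}
In an unsplit scheme with $Q=K$, the ones decoded from a given packet form a clique, and the row of the sender is zero in all columns of this clique.
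\end{lemma}
\begin{IEEEproof}
Suppose server $k$ decodes $v$ from the packet $X$, and fix the IVAs mapped by $k$. The $2^T$ values of $v$ give disjoint nonempty sets of possible values of $X$. These sets must be singletons. So $X$ is a function of $v$ and the IVAs mapped by $k$, and it changes whenever $v$ alone changes. The latter property forces the sender to map $v$. If another IVA $v'$ is decoded from $X$, then $X$ also changes when $v'$ alone changes. Hence $k$ maps $v'$.
\end{IEEEproof}

We first build a block $H$ whose cliques can be described, and then stack permuted copies of $H$. Throughout this section $\varepsilon$ is fixed, $g\to\infty$, and implied constants may depend on $\varepsilon$. We use Hoeffding's inequality \cite{Hoeffding} in the following form. An average of $l$ variables in $[0,1]$, which are independent or sampled without replacement, exceeds its mean by $s$ with probability at most $e^{-2ls^2}$. The same bound holds for falling below the mean by $s$.

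\subsection{Construction of the block}

Fix $0<\eta\le1/100$ such that $\theta=\frac12+3\eta$ satisfies $\theta\le2^{-(1-\varepsilon/4)}$. Put
\[
n=\lceil10\eta^{-2}\log_2g\rceil,\qquad b=\lfloor(\tfrac12-2\eta)n\rfloor,\qquad N_0=2^b .
\]
Then $2^n=g^{O(1)}$, $b\ge4\eta^{-2}\log_2g$ and $N_0^\eta\ge g^{10}$.

\begin{lemma}
\label{lem:sets}
There are $b$-subsets $B_1,\dots,B_g$ of $[n]$ such that $|B_i\cap B_j|\le(\frac12-\eta)b$ for $i\ne j$, and
\begin{equation}
\label{eq:pattern}
|\{i:B_i\cap Z=Y\}|\le1.1\,g\,\theta^{|Z|}+13n\qquad\text{for all }Y\subseteq Z\subseteq[n].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Choose the sets independently and uniformly. The mean of $|B_i\cap B_j|$ is at most $(\frac12-2\eta)b$, so the first property fails with probability at most $g^2e^{-2\eta^2b}=o(1)$.

Let $|Z|\le\eta n$, and let $X$ be the left side of \eqref{eq:pattern}. Revealing the coordinates of $Z$ one at a time gives $\Pr(B_i\cap Z=Y)\le\big(\frac{n-b}{n-|Z|}\big)^{|Z|}\le\theta^{|Z|}$. Hence
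$\mathbb E[1.1^X]\le e^{0.1g\theta^{|Z|}}\le1.1^{1.1g\theta^{|Z|}}$.
So $X>1.1g\theta^{|Z|}+12n$ has probability at most $1.1^{-12n}=o(3^{-n})$, and there are at most $3^n$ pairs $(Y,Z)$. For larger $Z$, pass to a subset of size $\lfloor\eta n\rfloor$ and use $g\theta^{\lfloor\eta n\rfloor}\le1$.
\end{IEEEproof}

Let $A_i=[n]\setminus B_i$. The case $|Z|=1$ of \eqref{eq:pattern} gives
\begin{equation}
\label{eq:union}
\bigcup_{i\in I}A_i=\bigcup_{i\in I}B_i=[n]\qquad\text{whenever }|I|>0.6g .
\end{equation}

Indexing by partial assignments of a vector is familiar from coded caching \cite{PDA,SZG}. We use it as follows. The \textit{rows} of $H$ are the pairs $(i,y)$ with $i\in[g]$ and $y\in\{0,1\}^{A_i}$. The \textit{labels} are the pairs $(j,z)$ with $j\in[g]$ and $z\in\{0,1\}^{B_j}$. The first component of a row or label is its \textit{type}. The row $(i,y)$ \textit{sees} the label $(j,z)$ if $i\ne j$ and $y,z$ agree on $A_i\cap B_j$. By Lemma \ref{lem:sets}, a row sees at most
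\[
\Lambda=\lceil gN_0^{1/2-\eta}\rceil
\]
labels, and $\Lambda^2/N_0\le g^{-17}$. For $x\in\{0,1\}^n$, write $k_i(x)=(i,x|_{A_i})$ and $\ell_i(x)=(i,x|_{B_i})$. Then $k_i(x)$ sees $\ell_j(x)$ for all $j\ne i$.

Let $\sigma$ map the labels of each type bijectively onto $[N_0]$. We call $f\in[N_0]$ \textit{ambiguous} for a set of rows if it is the image of two distinct labels, each seen by some row of the set. Put $w=\lfloor\sqrt{\ln g}\rfloor$. A ball of radius $w$ in $\{0,1\}^n$ has at most $(n+1)^w=g^{o(1)}$ points. We call $x$ \textit{good} if no $f$ is ambiguous for the set of all rows $k_i(x')$ with $i\in[g]$ and $x'$ within distance $w$ of $x$.

\begin{lemma}
\label{lem:sigma}
There are a constant $c$ and a choice of $\sigma$ such that every set of at most two rows has at most $c$ ambiguous elements, and all but a fraction $g^{-2}$ of the points $x$ are good.
\end{lemma}
\begin{IEEEproof}
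Choose the $g$ bijections independently and uniformly. If two rows have $c+1$ ambiguous elements, then the at most $2\Lambda$ labels they see contain $c+1$ disjoint pairs, each with a common image. Revealing the images one at a time bounds the probability of this by $((2\Lambda)^2\cdot2/N_0)^{c+1}\le g^{-c}$. There are $g^{O(1)}$ rows, so the first claim holds with probability $1-o(1)$ for a large constant $c$.

Goodness of $x$ involves at most $g^2$ rows. It therefore fails with probability at most $g^4\Lambda^2/N_0\le g^{-13}$. Markov's inequality gives the second claim with probability $1-o(1)$.
\end{IEEEproof}

Fix such a $\sigma$. The block $H$ has $N_0$ \textit{ordinary} columns. A row is zero in column $f\in[N_0]$ exactly when it sees a label with image $f$. In addition, $H$ has $\Lambda$ \textit{spare} columns for each type. For every zero that a row of type $i$ has in an ordinary column, we give that row a one in a separate spare column of type $i$, called the \textit{substitute} of that zero. All other entries of the spare columns are zero. Thus $H$ has $N=N_0+g\Lambda$ columns, and each row has at most $(g+1)\Lambda$ zeros.

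For $x\in\{0,1\}^n$, let $E_x$ consist of the $g$ positions $(k_i(x),\sigma(\ell_i(x)))$, with each zero among them replaced by its substitute. For $j\ne i$, the row $k_i(x)$ is zero in column $\sigma(\ell_j(x))$ and in all spare columns of type $j$. So $E_x$ is a clique. Each position in an ordinary column arises from exactly one $x$, so the sets $E_x$ partition the ones of $H$. They are the members of $H$.

If $x$ is good, no substitute is used in $E_x$. Otherwise some $k_i(x)$ would see a label other than $\ell_i(x)$ with the same image, and this image would be ambiguous. We call $E_x$ and its ones \textit{good} when $x$ is good.

\subsection{Cliques of the block}

A good one $e\in E_{x_e}$ has a type $i_e$, a row $k_e=k_{i_e}(x_e)$ and a label $\ell_e=\ell_{i_e}(x_e)$. A set $\mathcal U$ of good ones is \textit{coherent} if $k_e$ sees $\ell_{e'}$ for all distinct $e,e'\in\mathcal U$. For a nonempty coherent set, let $Z(\mathcal U)$ be the set of coordinates lying in all or in none of the sets $B_{i_e}$, $e\in\mathcal U$. The types in $\mathcal U$ are distinct, so \eqref{eq:pattern} gives
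\begin{equation}
\label{eq:coherent}
|\mathcal U|\le1.1\,g\,\theta^{|Z(\mathcal U)|}+13n .
\end{equation}
Moreover, \textit{the points $x_e$ lie in a subcube with $2^{|Z(\mathcal U)|}$ points}. Indeed, a coordinate $t\notin Z(\mathcal U)$ splits $\mathcal U$ into two nonempty parts, according as $t\in A_{i_e}$ or $t\in B_{i_e}$. Coherence gives $x_e(t)=x_{e'}(t)$ whenever $e,e'$ lie in different parts, so all the points agree at $t$.

\begin{lemma}
\label{lem:cliques}
Let $\mathcal T$ be a clique of good ones of $H$.
\begin{enumerate}
\item[(i)] $\mathcal T$ is the union of at most $2c+1$ coherent sets and $O(n)$ further ones. If no column is ambiguous for the rows of $\mathcal T$, then one coherent set suffices.
\item[(ii)] If $|\mathcal T|>0.7g$, then $\mathcal T$ lies in a single member.
\end{enumerate}
Furthermore:
\begin{enumerate}
\item[(iii)] No row of $H$ is zero in all columns of a good member.
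\item[(iv)] If $x,x'$ are good and at distance more than $w$, then $E_x$ and $E_{x'}$ share $o(g)$ columns.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Fix $e_0\in\mathcal T$. For each other $e\in\mathcal T$, the row $k_{e_0}$ is zero in the column of $e$, so it sees a label $\mu_e$ whose image is that column. On $\mathcal T\setminus\{e_0\}$, draw an arc from $e$ to $e'\neq e$ if $k_e$ does not see $\mu_{e'}$. In that case $k_e$ sees another label with the same image, so the column of $e'$ is ambiguous for $\{k_{e_0},k_e\}$. All out-degrees are therefore at most $c$. Every subgraph then has average degree at most $2c$, so the vertices split into $2c+1$ independent sets. If no column is ambiguous, there are no arcs and one set suffices.

Consider one independent set. If $\mu_e$ has type $i_e$, then $\mu_e=\ell_e$. Otherwise, since $k_e$ does not see $\mu_e$, their vectors differ at some coordinate $t$ where both are defined. Three ones $e,e',e''$ of the set cannot have the same such $t$, because this would give
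\[
k_e(t)=\mu_{e'}(t)=k_{e''}(t)=\mu_e(t).
\]
So after removing at most $2n$ ones we have $\mu_e=\ell_e$ throughout, and the set is coherent.

(ii) We begin with an observation. Suppose a row $k=(j,y)$ is zero in the columns $\sigma(\ell_i(x))$ for all $i\in I$. The row $k_1(x)$ sees every $\ell_i(x)$ with $i\ne1$. By Lemma \ref{lem:sigma} applied to $\{k,k_1(x)\}$, the row $k$ sees $\ell_i(x)$ for all but $c+1$ indices $i\in I$. Hence
\begin{equation}
\label{eq:near}
Z_k=\{t\in A_j:y(t)\ne x(t)\}\ \text{ is disjoint from at least $|I|-c-1$ of the sets }B_i .
\end{equation}

By (i), $\mathcal T$ has a coherent subset $\mathcal U$ of size $\Omega(g)$, and $|Z(\mathcal U)|=O(1)$ by \eqref{eq:coherent}. So some good member $E_x$ contains $\Omega(g)$ ones of $\mathcal T$. Let $I$ be the set of their types. For the row $k$ of any one in $\mathcal T\setminus E_x$, \eqref{eq:near} and \eqref{eq:pattern} give $|Z_k|=O(1)\le w$. Every row of $\mathcal T$ thus comes from a point within distance $w$ of $x$. Since $x$ is good, no column is ambiguous for the rows of $\mathcal T$.

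By (i) again, $\mathcal T$ has a coherent subset $\mathcal U'$ of size more than $0.6g$. By \eqref{eq:union}, $Z(\mathcal U')$ is empty, so $\mathcal U'\subseteq E_{x'}$ for some $x'$. Let $I'$ be the set of its types, and let $e\in\mathcal T\setminus\mathcal U'$. As there is no ambiguity, $k_e$ sees $\ell_i(x')$ for all $i\in I'$. By \eqref{eq:union}, $k_e=k_{i_e}(x')$. Likewise, the rows $k_i(x')$, $i\in I'$, all see the same label of the column of $e$. By \eqref{eq:union}, this label is $\ell_j(x')$ for some $j$. Since $k_e$ does not see it, $j=i_e$. Thus $e\in E_{x'}$.

(iii) For such a row $k$, \eqref{eq:near} with $I=[g]$ and \eqref{eq:union} give $Z_k=\emptyset$. So $k$ is a row of the member, and has a one in one of its columns, a contradiction.

(iv) Suppose $\sigma(\ell_i(x))=\sigma(\ell_j(x'))$. If the two labels are equal, then $B_i$ avoids all coordinates where $x$ and $x'$ differ. By \eqref{eq:pattern}, this holds for $o(g)$ indices $i$. Otherwise, either $1\in\{i,j\}$ or the column is ambiguous for $\{k_1(x),k_1(x')\}$. These cases account for at most $c+2$ columns.
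\end{IEEEproof}

Now put
\[
d=\lfloor(1-\varepsilon)N\ln g/g\rfloor,\qquad m=g^{4\varepsilon/5}.
\]
Given a set $D$ of $d$ columns, call a member \textit{intact} if it is good and has no column in $D$. Call $D$ \textit{spread} if every clique of good ones meets at most $m$ intact members. Let $\varphi(D)$ be the fraction of members that are intact if $D$ is spread, and let $\varphi(D)=0$ otherwise.

\begin{lemma}
\label{lem:spread}
For a uniformly random $d$-set $D$, we have $\mathbb E\varphi(D)\ge g^{-1+\varepsilon-o(1)}$.
\end{lemma}
\begin{IEEEproof}
A fixed set of $u\le g^2$ columns avoids $D$ with probability
\begin{equation}
\label{eq:avoid}
\prod_{i=0}^{u-1}\Big(1-\frac d{N-i}\Big)=g^{-(1-\varepsilon+o(1))u/g}.
\end{equation}
The expected fraction of intact members is thus $g^{-1+\varepsilon+o(1)}$. It suffices to show that $D$ is spread with probability at least $1-g^{-2}$.

Fix a constant $h$ and a subcube with at most $g^{1-\varepsilon/2}$ points. Count the ordered $h$-tuples of points in the subcube which index intact members and have pairwise distances more than $w$. By Lemma \ref{lem:cliques}(iv), $h$ good members at such distances occupy $(1-o(1))hg$ columns. By \eqref{eq:avoid}, the expected count is at most $g^{(\varepsilon/2+o(1))h}$.

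If the subcube indexes more than $g^{3\varepsilon/4}$ intact members, the count is at least $(g^{3\varepsilon/4}/2)^h$, because balls of radius $w$ have $g^{o(1)}$ points. By Markov's inequality this has probability at most $g^{-(\varepsilon/4-o(1))h}$. There are $3^n=g^{O(1)}$ subcubes. So for a large constant $h$, with probability at least $1-g^{-2}$, it happens for none of the subcubes considered.

In that event, a coherent set $\mathcal U$ with $2^{|Z(\mathcal U)|}\le g^{1-\varepsilon/2}$ meets at most $g^{3\varepsilon/4}$ intact members. By \eqref{eq:coherent}, any other coherent set has size at most $1.1g^{1-(1-\varepsilon/2)(1-\varepsilon/4)}+13n=O(g^{3\varepsilon/4})$. Lemma \ref{lem:cliques}(i) now shows that $D$ is spread.
\end{IEEEproof}

\subsection{The computing matrix and the proof of the converse}

Identify the columns of $H$ with $\mathbb Z_N$. Let $R=Ng^4$, and let $\pi_1,\dots,\pi_R$ be permutations of $\mathbb Z_N$. For each $(\rho,a)\in[R]\times\mathbb Z_N$, take a copy of $H$ in which column $f$ is moved to $\pi_\rho(f)+a$. Let $C$ be the vertical stack of these $RN$ copies. It has $N$ columns and $K=g^{O(1)}$ rows.

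For each $\rho$, every column of $C$ receives every column of $H$ exactly once. So $C$ has constant column weight, and it is a computing matrix. The members of the copies form a $g$-cover with $S=RN2^n$ members. In every column of $C$, all but a fraction $g^{-2}$ of the ones are good.

\begin{lemma}
\label{lem:stack}
The permutations can be chosen so that the following hold.
\begin{enumerate}
\item[(i)] Any two rows from different copies have $O(1)$ common zero columns.
\item[(ii)] For every $d$-set $D$ of columns, the average of $\varphi(\pi_\rho^{-1}(D-a))$ over all copies is at least $g^{-1+0.9\varepsilon}$.
\item[(iii)] For every $d$-set $D$ and every column $f\notin D$, only a fraction $O(1/\ln g)$ of the ones in column $f$ lie in members with fewer than $(1-2\varepsilon)\ln g$ columns in $D$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose the permutations independently and uniformly. Consider rows in distinct copies $(\rho,a)$ and $(\rho',a')$, whose zero sets in $H$ are $M$ and $M'$. Their common zeros correspond to the pairs $(f,f')\in M\times M'$ with $\pi_\rho(f)+a=\pi_{\rho'}(f')+a'$. Each $f$ occurs at most once in each position of such a pair, and $f\ne f'$ if $\rho=\rho'$. So among $3h$ such pairs, there are $h$ for which the $2h$ arguments $(\rho,f),(\rho',f')$ are all distinct. For constant $h$, this has probability at most $(2|M||M'|/N)^h\le g^{-h}$. A union bound over the pairs of rows gives (i) with probability $1-o(1)$.

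For fixed $D$, the averages over $a$ in (ii) are independent for different $\rho$. They lie in $[0,1]$ and have mean at least $g^{-1+\varepsilon-o(1)}$, by Lemma \ref{lem:spread}.

For (iii), fix $D$, $f$ and $\rho$. Each one of $H$ lands in column $f$ for exactly one shift $a$. For that shift, the other columns of its member form a uniformly random $(g-1)$-subset of $\mathbb Z_N\setminus\{f\}$. The number of them in $D$ is hypergeometric, with mean $(1-\varepsilon+o(1))\ln g$ and variance at most the mean. By Chebyshev's inequality, the fraction in (iii), taken over the copies with this $\rho$, has mean $O(1/\ln g)$. These fractions are also independent for different $\rho$.

Each of these at most $(N+1)2^N$ averages over $\rho$ differs from its mean by more than $g^{-2}$ with probability at most $2e^{-2R/g^4}=2e^{-2N}$. So (ii) and (iii) also hold with probability $1-o(1)$.
\end{IEEEproof}

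\begin{IEEEproof}[Proof of Theorem \ref{thm:converse}]
Take $C$ as in Lemma \ref{lem:stack}, and consider an unsplit scheme with $P$ packets on $N'\le N$ of its columns. By Lemma \ref{lem:packet}, each packet delivers a clique. A clique cannot use two copies of the same column, so we may regard it as a clique of $C$. We call the set of its good ones the \textit{content} of the packet. A packet is \textit{pure} if its content is nonempty and lies in one member, and \textit{mixed} otherwise. We need two facts.

First, a content which meets two copies of $H$ has $O(1)$ ones, by Lemma \ref{lem:stack}(i). With Lemma \ref{lem:cliques}(ii), this shows that the content of a mixed packet has at most $0.7g$ ones.

Second, no packet delivers all $g$ ones of a good member. The row of its sender would be zero in all $g$ columns. Lemma \ref{lem:cliques}(iii) excludes a sender in the same copy. A sender in another copy would share $g-1$ zeros with a row of the member, contrary to Lemma \ref{lem:stack}(i).

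We prove (a) in two cases.

\textit{Case 1: at least $d$ columns of $C$ are unused.} Let $D$ consist of $d$ unused columns, and put $\gamma=g-(1-2\varepsilon)\ln g$. Give a good one weight $1/\gamma$ if its member has at least $(1-2\varepsilon)\ln g$ columns in $D$, and weight $1/g$ otherwise. Give the remaining ones weight $0$. Each pure packet delivers weight at most $1$. So does each mixed packet, as $0.7g\le\gamma$. By \eqref{eq:gain}, $1/G$ is therefore at least the average weight of a missing IVA. Applying Lemma \ref{lem:stack}(iii) to each used column, we get
\[
\frac1G\ge\frac{1-g^{-2}}{g}+(1-o(1))\Big(\frac1\gamma-\frac1g\Big)\ge\frac1g\Big(1+(1-2\varepsilon-o(1))\frac{\ln g}{g}\Big).
\]
Hence $G\le g-(1-3\varepsilon)\ln g$ for large $g$.

\textit{Case 2: fewer than $d$ columns are unused.} Let $D$ be a $d$-set containing all unused columns. Call a member of the copy $(\rho,a)$ \textit{critical} if $\pi_\rho^{-1}(D-a)$ is spread and the member is intact for this set. By Lemma \ref{lem:stack}(ii), there are at least $Sg^{-1+0.9\varepsilon}$ critical members. Every content meets at most $m$ of them. Also, by \eqref{eq:count}, a member has on average $gd/N\le\ln g$ columns in $D$. So all but a fraction $10\ln g/g$ of the members have at least $0.9g$ used columns.

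We let each packet distribute at most one unit of charge. A pure packet gives $1$ to its member. A mixed packet gives $1/(0.9g)$ for each one in its content to the member containing that one. It gives a further $2/(9m)$ to each critical member that its content meets. Its total is at most $\frac79+\frac29=1$.

A good member with at least $0.9g$ used columns receives at least $1$, either from a pure packet or from the mixed packets that deliver its ones. A critical member receives at least $1+2/(9m)$. This is clear if a mixed packet meets it. Otherwise all its $g$ ones are delivered by pure packets, and by the second fact there are at least two of these. Summing the charges gives
\[
P\ge S\Big(1-g^{-2}-\frac{10\ln g}{g}+\frac29\,g^{-1+\varepsilon/10}\Big)\ge S\Big(1+\frac{2\ln g}{g}\Big)
\]
for large $g$. Since $N'(K-r)\le Sg$, we obtain $G\le g-\ln g$. This proves (a).

For (b), every column is used. A coherent set $\mathcal U$ meets at most $\min\{2^{|Z(\mathcal U)|},|\mathcal U|\}$ members. If $2^{|Z(\mathcal U)|}>g^{1/2}$, then $|\mathcal U|=O(g^{1/2+\varepsilon/8})$ by \eqref{eq:coherent}. By Lemma \ref{lem:cliques}(i) and the first fact, every content thus meets at most $m'=g^{1/2+\varepsilon/4}$ members. Repeat the charging of Case 2, with all good members critical and with $m'$ in place of $m$. This gives $P\ge S(1-g^{-2})(1+\frac{2}{9m'})$, and hence $G\le g-g^{1/2-\varepsilon}$ for large $g$.
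\end{IEEEproof}

\section{Extension to the Straggler Scenario}
\label{sec:stragglers}

In the full straggler model of \cite{YWYT,AK}, the subfiles are assigned first, and then an arbitrary set of $K-\kappa$ servers fails. Each of the $\kappa$ survivors reduces $Q/\kappa$ functions, where $\kappa$ divides $Q$. The load $L(\kappa)$ is the maximum over all straggler sets. It is shown in \cite[Theorem 3]{AK} that a $g$-cover gives $L(\kappa)=\frac2g\cdot\frac{K-r}{\kappa}$ for $K-\kappa\le g-2$. By deleting more columns, we leave most members with several possible senders.

\begin{theorem}
\label{thm:stragglers}
Let $C$ be a $(K,N,r)$-computing matrix with a $g$-cover. Let $t\ge0$ be an integer such that $\tau(t)=t+\sqrt{2t\ln g}+2\ln g$ is less than $g-1$. Then some set of columns of $C$ gives an unsplit XOR scheme with computation load $r$ which tolerates any $K-\kappa\le t$ full stragglers, with
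\[
L(\kappa)\le\frac{1}{g-\tau(t)-1}\cdot\frac{K-r}{\kappa}.
\]
\end{theorem}
\begin{IEEEproof}
Delete each column independently with probability $\tau(t)/g$. Let $N'$ be the number of remaining columns, and let $P$ be $S$ plus the number of members that lose at most $t$ columns. By \eqref{eq:chernoff}, $\mathbb EP\le S(1+1/g)$. By \eqref{eq:avg} and \eqref{eq:count}, we can fix an outcome with $N'>0$ and
\[
\frac{P}{N'}\le\frac{(K-r)(1+1/g)}{g-\tau(t)}\le\frac{K-r}{g-\tau(t)-1}.
\]
Now let any set of at most $t$ servers fail, and restrict each member to its ones in surviving rows. At least two of these remain, since $t\le g-2$. If the member lost more than $t$ columns, one of the remaining ones lies in a deleted column. By Lemma \ref{lem:round} with $\lambda=1$, at most $P$ packets deliver the missing IVAs of one function to each survivor. Repeating this $Q/\kappa$ times gives $L(\kappa)\le P/(\kappa N')$.
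\end{IEEEproof}

This improves the load of \cite{AK} whenever $\tau(t)+1<g/2$. For $t=o(g)$, it replaces the constant $2$ by $1+o(1)$.

\section{Conclusion}

Any computing matrix with a $g$-cover, $g\ge3$, yields gain at least $g-\ln g-1$ with whole IVAs and fewer subfiles, in place of the earlier gain $g/2$. For unsplit schemes with one function per server which use at most $N$ columns of the given matrix, the best gain that can be guaranteed is $g-(1+o(1))\ln g$. It remains open whether a loss bounded by a constant is always possible with $N$ subfiles and whole IVAs, if the placement may be redesigned freely or several packets may be decoded jointly.

\end{document}
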